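\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{obs}{Observation}
\newcommand{\opt}{\mathrm{OPT}}
\newcommand{\area}{\mathrm{AREA}}
\newcommand{\lb}{\mathrm{LB}}
\newcommand{\val}{\mathrm{val}}

\title{A tight ratio and a complexity dichotomy for the\\
Square Min-Sum Bin Packing Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Square Min-Sum Bin Packing Problem (SMSBPP) asks for an axis-parallel
packing of squares into numbered unit bins that minimizes the sum, over all
items, of the number of the item's bin. Saraiva and Schouery gave an
$O(n\log n)$-time algorithm with ratio at most
$\sqrt{205}-12+\delta\approx 2.3178+\delta$ and left open whether this is
tight. We prove that the absolute and asymptotic ratios of their algorithm are
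both exactly~$2$, even without its enumeration step, and that the two lower
bounds in their analysis cannot certify any ratio below $170/77$. We then
determine which intervals of sizes allow an exact algorithm, such as the one
they use for sizes above $1/3$. If sizes are restricted to a fixed open
interval, SMSBPP is polynomial when the interval contains none of
$1/3,1/4,1/5,\dots$. For every other open interval, however short, it is
strongly NP-hard, and their PTAS cannot be improved to an FPTAS unless
$\mathrm{P}=\mathrm{NP}$. The same intervals are polynomial and strongly
NP-hard, respectively, when the objective is the number of bins.
\end{abstract}

\section{Introduction}

In bin packing, a solution is usually judged by how many bins it uses. When
bins are processed one after another, as with the trips of a vehicle or the
batches of a machine, the time that an average item waits may matter more.
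This leads to the min-sum objective, under which an item in the $j$-th bin
costs~$j$. \citet{ejl} studied it for one-dimensional items, and \citet{ss}
introduced the version with square items and bins, the Square Min-Sum Bin
Packing Problem (SMSBPP).

\citet{ss} give a PTAS and a much simpler algorithm that runs in time
$O(n\log n)$. The simpler algorithm packs the items of size at most $1/3$ by a
level heuristic and then appends an optimal packing of the other items. They
bound its ratio by $\sqrt{205}-12+\delta$, provided that instances below a size
depending on~$\delta$ are solved by enumeration. They leave its true ratio
open and suggest looking for better lower bounds on the optimum.

We show how far these results can be pushed in two directions. First, the ratio
of the simple algorithm is exactly~$2$, and no enumeration is needed. The
example that forces this ratio is elementary. The matching guarantee rests on a
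new lower bound, which accounts for the delay that larger items cause to
smaller ones when they share bins.

Second, we ask whether the threshold $1/3$ for exact packing can be lowered,
and whether the PTAS can be strengthened when all items have almost the same
size. Unless $\mathrm{P}=\mathrm{NP}$, both answers are negative: for every
fixed $k\ge3$, SMSBPP is strongly NP-hard and has no FPTAS even if all sizes
lie in an arbitrarily small fixed neighborhood of~$1/k$. This classifies all
open intervals of sizes. The reduction needs no description of the sets of
$k^2$ squares that fit in a bin. It obtains its gadget from an extremal
argument, in the same way for every~$k$.

Section~\ref{sec:prev} reviews the results that we use and the closest earlier
work. Section~\ref{sec:def} describes the algorithm and gives two families of
bad instances. Section~\ref{sec:two} determines the ratio,
Section~\ref{sec:hard} proves the dichotomy, and Section~\ref{sec:concl} lists
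some remaining questions.

\section{Previous work}\label{sec:prev}

For one-dimensional items, \citet{ejl} prove that the min-sum problem is
strongly NP-hard, give a PTAS, and show that Next Fit Increasing has absolute
ratio at most~$2$. The lower bound obtained by cutting the sorted list into
slightly overfull groups is theirs. For squares, we know of no published
improvement on the analysis of \citet{ss}.

Two classic algorithms will be needed. Next Fit Decreasing Height (NFDH) takes
the items from largest to smallest and places them from left to right in
horizontal levels. It starts a new level when an item does not fit, starts a
new bin when a level does not fit, and never goes back. \citet{vs} proves that,
on squares of size at most $1/3$, NFDH covers an area of at least $9/16$ in
each bin other than the last.

First Fit Decreasing Size (FFDS), due to \citet{fmw}, packs squares of size
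greater than $1/3$ into the minimum number of bins in polynomial time.
\citet[Section~2]{ss} observe that sorting its bins from most to fewest items
also gives an optimal solution of SMSBPP for those squares. We always assume
that the bins of FFDS are sorted in this way.

As for hardness, \citet{leung} show that it is strongly NP-complete to decide
whether a set of squares fits in one square. This already excludes an FPTAS for
unrestricted SMSBPP unless $\mathrm{P}=\mathrm{NP}$. It requires unboundedly
many items in a bin, however, whereas a bin in our instances holds at most
$k^2$ items for a fixed~$k$.

We describe packings by pairs of partial orders, a standard device related to
the constraint graphs of \citet{murata} and stated for squares by
\citet{badger7}. \citet{badger7,badger8} derives explicit formulas for the
smallest square that holds up to eight given squares, and reports that none is
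known for nine, the first case that we need. Our reduction also uses a gap
version of numerical three-dimensional matching. Its proof combines local
distributions in the style of \citet{sa} with a bounded-support argument in the
spirit of the Baby PCP Theorem of \citet{bk}. The encoding by cycles and dummy
copies is modeled on the matching and partition reductions in \citet{gj}.

\section{Definitions and preliminaries}\label{sec:def}

An instance $I$ consists of $n$ squares whose sizes (side lengths) are in
$(0,1]$. A packing places them in unit square bins numbered $1,2,\dots$,
parallel to the axes and with disjoint interiors. An item in bin $j$ costs~$j$,
and $\opt(I)$ is the least possible total cost. We write $\area(Y)$ for the
total area of a set~$Y$, and $w_+$ for $\max\{w,0\}$. An item is \emph{small}
if its size is at most $1/3$, \emph{large} if its size exceeds $1/2$, and
\emph{medium} otherwise. Medium and large items are called \emph{big}. A bin
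holds at most four big items, of which at most one is large.

The algorithm of \citet{ss} sorts the items from smallest to largest and cuts
the list into groups $G_1,G_2,\dots$, closing a group as soon as its area
exceeds~$1$. Let $G_1,\dots,G_r$ be the groups that have area greater than $1$
and contain only small items. Let $H$ be the set of the remaining small items,
so that $\area(H)\le1$. The algorithm applies NFDH to $G_1,\dots,G_r,H$ in
turn, starting each set in an empty bin, and then appends the FFDS packing of
the big items. We denote the resulting cost by $A(I)$. No instance is solved by
enumeration.

\begin{lemma}\label{lem:example}
There are instances $I_t$ with $\opt(I_t)\to\infty$ and
$A(I_t)/\opt(I_t)\ge(2t^2+11)/(t^2+11)$.
\end{lemma}
\begin{proof}
Take ten items of size $3/10$ and $t^2$ items of size $1/(10t)$. The total area
is $0.91$, so all items belong to~$H$. NFDH places nine items of size $3/10$ in
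the first bin and closes it when the tenth arrives. Hence
$A(I_t)\ge9+2(t^2+1)$. The $t^2$ tiny items form a square of size $1/10$, which
fits in a free corner of the first bin. Thus $t^2\le\opt(I_t)\le t^2+11$.
\end{proof}

Let $R=\sum_{i=1}^r i|G_i|+(r+1)|H|$, and let $F$ be the cost of the FFDS
packing of the big items alone. The analysis of \citet{ss} compares $A(I)$ with
the lower bounds
\[
\lb_1=\sum_{i\ge1} i|G_i| \qquad\text{and}\qquad \lb_2=R+F .
\]
The next example shows that these two bounds cannot give the ratio~$2$.

\begin{lemma}\label{lem:barrier}
The quotient $A(I)/\max\{\lb_1,\lb_2\}$ tends to $170/77>2.2$ along a sequence
of instances with $n\to\infty$.
\end{lemma}
\begin{proof}
Take $30t$ items of size $1/3$ and $8t$ items of size $11/20$. They form $3t$
groups of ten small items, followed by $2t$ groups of four large items. Up to
terms of order~$t$, we have $R=45t^2$ and $F=32t^2$, so
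$\lb_1=R+24t^2+8t^2=77t^2$ and $\lb_2=77t^2$. Each group of small items takes
two bins. Therefore $A(I)=90t^2+6t\cdot8t+32t^2=170t^2$, again up to terms of
order~$t$.
\end{proof}

\section{A tight ratio of 2}\label{sec:two}

We first record how the small items are packed. Each of $G_1,\dots,G_r$ has at
least ten items and area in $(1,10/9]$. Since $10/9<2\cdot9/16$, NFDH uses
exactly two bins for each of them, and at most two for~$H$. Before NFDH closes
a bin of small items, it has placed at least three levels of at least three
items in it. Thus, with $h=\min\{9,|H|\}$, the small items cost at most
$2R-9r-h$. If they occupy $T$ bins and there are $b$ big items, then
\begin{equation}\label{eq:A}
A(I)\le 2R-9r-h+Tb+F .
\end{equation}
There are three possible values of $T$, and we attach a number $\rho$ to each:
\[
\begin{array}{lll}
T=2r,   & H=\emptyset,                       & \rho=r-1/10;\\
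T=2r+1, & |H|\ge1,                           & \rho=r;\\
T=2r+2, & |H|\ge10\text{ and }\area(H)>1/2,  & \rho=r+2/5.
\end{array}
\]

\subsection{Bounds}

For $0\le t\le r$, let $u_t$ be the number of small items outside
$G_1\cup\dots\cup G_t$. Then $R=\sum_{t=0}^r u_t$. Although one small item may
have area $1/9$, we now show that each unit of area by which a set falls short
of $t$ costs it about ten items.

\begin{lemma}\label{lem:count}
Let $Y$ consist of all but exactly $x$ of the small items.
\begin{enumerate}
\item[(a)] If $0\le t\le r$ and $x\ge u_t$, then
$\area(Y)\ge t-(x-u_t+1)/10$.
\item[(b)] $\area(Y)\ge\rho-x/10$.
\end{enumerate}
\end{lemma}
\begin{proof}
We may assume that $Y$ omits the last $x$ small items of the sorted list. For
(a), write $x-u_t=10i+j$ with $0\le j\le9$. If $i\ge t$, the claimed bound is
negative. Otherwise, as every group has at least ten items, $Y$ contains all
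but at most $j$ items of $G_1\cup\dots\cup G_{t-i}$. Hence
$\area(Y)\ge t-i-j/9\ge t-i-(j+1)/10$.

For (b), suppose first that $x\ge|H|=u_r$. Then (a) gives
$\area(Y)\ge r+(|H|-1)/10-x/10$, which suffices in all three cases. If $x<|H|$,
then $Y$ contains $G_1,\dots,G_r$ and has area at least~$r$. This suffices
unless $T=2r+2$ and $x\le3$. In that case,
$\area(Y)\ge r+1/2-x/9\ge\rho-x/10$.
\end{proof}

We will use the following estimate several times.

\begin{obs}\label{obs:sum}
For every real $w$, $\sum_{i\ge0}(w-i)_+\le(w+1/2)^2/2$.
\end{obs}
\begin{proof}
If exactly $j$ terms are positive, the sum equals $j(w+1/2)-j^2/2$.
\end{proof}

Call a bin \emph{deficient} if it contains a large item and at most two medium
items. The next lemma is the new lower bound. Area alone charges about $K^2/18$
for the delay that $K$ big items cause to one another. The lemma raises this to
$K^2/16$, which is half the cost of packing them four to a bin.

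\begin{lemma}\label{lem:lb}
Consider a packing of all the small items together with $K\ge1$ of the big
items. If it has $\ell$ deficient bins, its cost is at least
\[
R-r+K\Big(\rho+\frac12\Big)+\frac{K^2}{16}+\frac{\ell^2}{4}
+5\Big(r+\frac12-\rho\Big)^2-\frac{37}{18}.
\]
\end{lemma}
\begin{proof}
Let $x_t$ be the number of small items in bins after bin~$t$, so that the small
items cost $\sum_{t\ge0}x_t$. Let $\beta_t$ be the area of the big items in the
first $t$ bins. The small items in those bins have area at most $t-\beta_t$. In
particular $x_t\ge u_t$ for $t\le r$, and Lemma~\ref{lem:count} gives
\[
x_t\ge u_t-1+10\beta_t\quad(1\le t\le r),\qquad
x_t\ge10(\rho-t)+10\beta_t\quad(t>r).
\]
Put $a=\lfloor\rho+K/10\rfloor+1$ and $y=a-1/2-\rho$. Then $a\ge r+1$ and
$|y-K/10|\le1/2$. Adding $x_0=u_0$ and the inequalities for $1\le t<a$, we
obtain
\[
\sum_{t\ge0}x_t\ge R-r-5y^2+5\Big(r+\frac12-\rho\Big)^2
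+10\sum_{t=1}^{a-1}\beta_t .
\]

A big item of area $\alpha$ in bin $a+z$ contributes $10\alpha(-z)_+$ to the
last term, and its own cost is $a+z$. Together these amount to at least
$a+c(z)$ for a medium item and at least $a+c'(z)$ for a large one, where
\[
c(z)=\max\{z,-z/9\},\qquad c'(z)=\max\{z,-3z/2\}.
\]
Call $c(z)$ or $c'(z)$, respectively, the \emph{penalty} of the item, and let
$\Gamma$ be the sum of all penalties. Since
$Ka-5y^2=K(\rho+1/2)+K^2/20-5(y-K/10)^2$, the packing costs at least
\begin{equation}\label{eq:pen}
R-r+K\Big(\rho+\frac12\Big)+\frac{K^2}{20}-\frac54
+5\Big(r+\frac12-\rho\Big)^2+\Gamma .
\end{equation}

To bound $\Gamma$, let $p=K/40$ and $e=\ell/2$. Suppose that bin $a+z$ has
$\kappa$ big items of total penalty~$\gamma$. Let $\lambda=1$ if the bin is
deficient and $\lambda=0$ otherwise. We claim that
\begin{equation}\label{eq:bin}
\kappa p+\lambda e-\gamma\le4\,(p-c(z))_+ +(e-|z-p|)_+ .
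\end{equation}
For $\lambda=0$, this follows from $\kappa\le4$ and $c'\ge c$. For $\lambda=1$,
the left side is at most $2(p-c(z))_+ +p+e-c'(z)$, so it is enough to check
that
\[
p-c'(z)-2\,(p-c(z))_+\le-|z-p| .
\]
This is an equality when $z\ge0$. When $z<0$, the left side is at most
$-p+23z/18\le z-p$. This proves~\eqref{eq:bin}.

Let $\phi=\lceil p\rceil-p$. By Observation~\ref{obs:sum},
\begin{align*}
\sum_{z\in\mathbb Z}(p-c(z))_+
&\le\frac{(p+1/2)^2}{2}+\frac{(9p-1/2)^2}{18}=5p^2+\frac5{36},\\
\sum_{z\in\mathbb Z}(e-|z-p|)_+
&\le\frac{(e-\phi+1/2)^2}{2}+\frac{(e+\phi-1/2)^2}{2}\le e^2+\frac14 .
\end{align*}
Summing \eqref{eq:bin} over all bins therefore gives
\[
\Gamma\ge Kp+\ell e-20p^2-e^2-\frac{29}{36}
=\frac{K^2}{80}+\frac{\ell^2}{4}-\frac{29}{36},
\]
and substitution in \eqref{eq:pen} completes the proof.
\end{proof}

\subsection{Analysis of the algorithm}

Fix an optimal packing. A big item is \emph{early} if this packing puts it in a
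bin of index less than~$T$, and \emph{late} otherwise. Let $K$ be the number of
early items, and let $\ell$ be the number of deficient bins of index less
than~$T$. Write $\opt(I)=C+C'$, where $C'$ is the cost of the late items and
$C$ is the cost of all the others. We first show that the late items are
covered by twice their own cost.

\begin{lemma}\label{lem:ub}
$A(I)\le2R-9r-h+TK+F_0+2C'$, where $F_0$ is the cost of the FFDS packing of the
early items alone. Moreover,
\[
F_0\le\frac{K^2}{8}+\frac K2+\frac{\ell^2}{2}+\frac{13}{8}.
\]
\end{lemma}
\begin{proof}
FFDS minimizes the number of bins, so on the early items it uses only bins of
index less than~$T$. Adding the late items in their bins from the optimal
packing gives a feasible packing of all big items. Hence $F\le F_0+C'$. Every
late item costs at least $T$, so $T(b-K)\le C'$. The first claim now follows
from~\eqref{eq:A}.

For the second claim, it suffices to exhibit a packing of the early items with
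at most that cost. Set aside the $\ell$ large items of the deficient bins.
Start with the bins that have one large and three medium items, continue with
the remaining medium items four to a bin, and finish with one bin for each item
set aside. By Observation~\ref{obs:sum}, the first $K-\ell$ items cost
$\sum_{t\ge0}(K-\ell-4t)_+\le(K-\ell+2)^2/8$. The total is at most
\[
\frac{(K-\ell+2)^2}{8}+\ell\,\frac{K-\ell+3}{4}+\frac{\ell(\ell+1)}2
=\frac{K^2}{8}+\frac K2+\frac{\ell^2}{2}+\frac{13}{8}-\frac{(\ell-3)^2}{8}.
\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:two}
Every instance satisfies $A(I)\le2\,\opt(I)$. The absolute and asymptotic
approximation ratios of the algorithm are both equal to~$2$.
\end{theorem}
\begin{proof}
By Lemma~\ref{lem:example}, only the inequality remains to be proved. If $K=0$,
then $F_0=0$. Also $C\ge R$, because at least $u_t$ small items lie after bin
$t$ for each $t\le r$. In this case Lemma~\ref{lem:ub} gives the result.

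Suppose that $K\ge1$. Then $T\ge2$ and $K\le4(T-1)$. We apply
Lemma~\ref{lem:lb} to the optimal packing with the late items removed, whose
cost is~$C$. When we subtract the bound of Lemma~\ref{lem:ub}, the terms in
$R$, $K^2$, $\ell^2$ and $C'$ cancel. Since $37/9+13/8<6$, we are left with
\[
2\,\opt(I)-A(I)\ge7r+h+K\Big(2\rho+\frac12-T\Big)
+10\Big(r+\frac12-\rho\Big)^2-6 .
\]
If $T=2r$, then $r\ge1$ and the right side is $7r+0.3K-2.4>0$. If $T=2r+1$,
then $r\ge1$, $h\ge1$ and $K\le8r$, so it is at least $3r-2.5>0$. If $T=2r+2$,
then $h=9$ and $K\le8r+4$, so it is at least
$7r+3.1-0.7(8r+4)=1.4r+0.3>0$.
\end{proof}

Solving instances of bounded size by enumeration does not change the ratio,
since the instances of Lemma~\ref{lem:example} are arbitrarily large. Neither
does stacking the levels of each group in the last bin of the previous group
for as long as they fit. This moves no item to a later bin, and the instances
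of Lemma~\ref{lem:example} have only one group.

\section{Hardness for nearly equal sizes}\label{sec:hard}

We now fix $k\ge3$, put $q=k^2$, and consider items of size close to $1/k$. At
most $q$ of them fit in a bin, and we will show that it is hard to decide
whether $mq$ of them fit in $m$ bins.

The plan is to divide the items into classes so that every full bin is forced
to take the same number of items from each class, and then to encode numbers by
slightly changing the sizes in three of the classes. A bin may take several
items from one class, so a packing will only yield a fractional matching of the
numbers, with a bounded denominator. We begin by showing that this is enough.

\subsection{A gap version of numerical matching}

A \emph{matching instance} consists of multisets $U_1,U_2,U_3$ of $m$ integers
each, such that all $3m$ integers add up to zero. A \emph{$Q$-cover} is a list
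of $Qm$ triples $(a_1,a_2,a_3)$ with $a_1+a_2+a_3=0$ such that, for each $i$,
the $i$-th coordinates form exactly $Q$ copies of~$U_i$.

\begin{lemma}\label{lem:match}
Fix an integer $Q\ge1$. A 3-CNF formula can be transformed in polynomial time
into a matching instance with polynomially bounded numbers, which has a
$1$-cover if the formula is satisfiable and no $Q$-cover otherwise.
\end{lemma}
\begin{proof}
\emph{From the formula to equations.} An assignment to a set $S$ of variables
is \emph{admissible} if it satisfies every clause whose variables all lie
in~$S$. We consider the sets with $|S|\le3Q$. If one of them has no admissible
assignment, we output $U_1=\{-1,1\}$ and $U_2=U_3=\{0,0\}$. Otherwise, we
introduce an unknown $z_{S,\sigma}$ for each such $S$ and each
admissible~$\sigma$. For all $S\subseteq S'$ with $|S'|\le3Q$ and every
admissible $\sigma$ on $S$, we impose
\begin{equation}\label{eq:sys}
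z_{S,\sigma}+\sum_{\sigma':\ \sigma'|_S\ne\sigma}z_{S',\sigma'}=1 .
\end{equation}
The restrictions of a satisfying assignment give a $0/1$ solution.

Conversely, suppose that \eqref{eq:sys} has a solution in nonnegative multiples
of $1/Q$. The equations with $S=S'$ say that each $z_{S,\cdot}$ is a
probability distribution, and its support has at most $Q$ elements. The other
equations say that $z_{S,\cdot}$ is the marginal of $z_{S',\cdot}$. Start with
$S=\emptyset$, and add up to three variables at a time for as long as some such
addition enlarges the support. There are at most $Q-1$ additions, so we stop
with $|S|\le3Q-3$.

Fix $\sigma$ in the support for this~$S$. For every set $W$ of at most three
variables, $\sigma$ has exactly one extension in the support for $S\cup W$. The
extensions with $|W|=1$ define an assignment to all variables. By uniqueness
and the marginal condition, this assignment agrees with the extension to the
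variables of each clause. That extension is admissible, so the formula is
satisfied.

\emph{From equations to numbers.} Each equation in \eqref{eq:sys} sets a
nonempty sum of distinct unknowns equal to~$1$. Make three copies of each
equation and give them the directions $(1,0)$, $(0,1)$ and $(-1,-1)$. Number
the unknowns and the copies. Let $o_g$ be the direction of copy $g$, and let
$d_g$ be its number of unknowns.

For each unknown $j$, list the copies that contain it, grouped by direction,
and walk from the origin of $\mathbb Z^2$ by taking the step $o_g$ for each
listed copy~$g$. The walk goes once around a triangle, so it is closed and its
steps start at distinct points. For a step of this walk that starts at
$\mathbf p$ and belongs to $g$, put the vector $(\mathbf p,j,0)\in\mathbb Z^4$
in $U_1$ and the vector $(-\mathbf p,-j,-g)$ in~$U_2$. For each $g$, put one
vector $(\mathbf 0,0,g)$ and $d_g-1$ vectors $(-o_g,0,g)$ in~$U_3$. Each
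multiset has $\sum_g d_g$ elements, and the total sum is zero because the three
directions add up to zero.

The element $(-\mathbf p,-j,-g)$ can be completed to a triple of sum zero in at
most two ways. The \emph{tail} triple uses $(\mathbf p,j,0)$ and
$(\mathbf 0,0,g)$. The \emph{head} triple uses $(\mathbf p+o_g,j,0)$ and
$(-o_g,0,g)$. Given a $0/1$ solution of \eqref{eq:sys}, we obtain a $1$-cover
by taking all tail triples of the unknowns equal to $1$ and all head triples of
the others.

Now take a $Q$-cover. Every step is used $Q$ times, and so is every vector
$(\mathbf p,j,0)$. Hence the step entering $\mathbf p$ and the step leaving it
use their tail triples equally often. All steps of the walk of $j$ thus use
their tail triples the same number $y_j$ of times. Counting the uses of
$(\mathbf 0,0,g)$ shows that the numbers $y_j/Q$ solve~\eqref{eq:sys}, so the
formula is satisfiable.

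Finally, replace each vector $(\xi_0,\dots,\xi_3)$ by $\sum_i\xi_i\Lambda^i$,
where the integer $\Lambda$ is one more than three times the largest absolute
value of a coordinate. This preserves exactly the triples of sum zero, and the
resulting numbers are polynomially bounded.
\end{proof}

\subsection{Full bins}

A \emph{layout} is a pair of strict partial orders on $\{1,\dots,q\}$ such that
every two elements are comparable in at least one of them, and neither order
has a chain of more than $k$ elements. The $k\times k$ grid gives a layout.

Whenever two partial orders together compare all pairs of a set, we may label
each element by the lengths of the longest chains that end at it in the two
orders. Distinct elements get distinct labels. Since $q>(k-1)^2$, every layout
therefore has a chain of exactly $k$ elements, and we can define
\[
f(x_1,\dots,x_q)=\min_{\text{layouts}}\
\max_{\substack{D\text{ a chain of either order}\\ |D|=k}}\ \sum_{i\in D}x_i .
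\]

\begin{lemma}\label{lem:fit}
Consider squares with sizes in $(1/(k+1),1/(k-1))$. At most $q$ of them fit in
a bin, and $q$ of them with sizes $1/k+x_1,\dots,1/k+x_q$ fit if and only if
$f(x_1,\dots,x_q)\le0$.
\end{lemma}
\begin{proof}
In a packed bin, the relations ``entirely to the left of'' and ``entirely
below'' are partial orders that together compare all pairs. Every chain has
total size at most~$1$, and hence at most $k$ elements. The labeling above
shows that there are at most $q$ squares. If there are exactly $q$, the two
orders form a layout that witnesses $f\le0$.

Conversely, take a layout that witnesses $f\le0$. Its chains of $k$ elements
have total size at most~$1$, and so do its shorter chains, since all sizes are
below $1/(k-1)$. As the abscissa of the left side of each square, take the
largest total size of a chain of its predecessors in the first order. Define
the ordinate of its bottom side from the second order in the same way. This is
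a feasible packing.
\end{proof}

A \emph{configuration} is a multiset of $q$ real numbers. The function $f$ is
symmetric, so it is defined on configurations. From here on, we use only the
following consequences of its definition.

\begin{obs}\label{obs:f}
The value $f(X)$ is a sum of $k$ entries of $X$. Changing every entry by at
most $w$ changes $f$ by at most $kw$, and raising a single entry by $w$ raises
$f$ by at most~$w$. Applying $x\mapsto\mu x+t$ to all entries, with $\mu>0$,
turns $f(X)$ into $\mu f(X)+kt$.
\end{obs}

\subsection{Rigid configurations}

Let $\val(X)$ be the set of distinct values in~$X$. We identify a configuration
with its vector of multiplicities, so that the sum of configurations is their
multiset union. For a finite set $V\subset\mathbb R$ and a real $\theta$,
define the polytope
\[
P(V,\theta)=\operatorname{conv}\{X:\ \val(X)\subseteq V,\ f(X)\le\theta\}.
\]
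We call $X$ \emph{rigid} if it is a vertex of $P(\val(X),f(X))$. Every vertex
$Z$ of any $P(V,\theta)$ is rigid, because
$Z\in P(\val(Z),f(Z))\subseteq P(V,\theta)$.

Suppose that $X$ has distinct integer values $v_1,\dots,v_s$. A
\emph{perturbation} of $X$ is obtained by changing each entry by less than
$1/(2k)$. It is \emph{uniform} if, for each $i$, all copies of $v_i$ change by
the same amount~$w_i$, and we then denote it by $X[w]$.

\begin{lemma}\label{lem:rigid}
There are an integer $Q\ge1$ and a configuration $X$ with distinct integer
values $v_1,\dots,v_s$, where $s\ge k$, such that:
\begin{enumerate}
\item[(a)] $X$ is a vertex of $P(\val(X),0)$;
\item[(b)] $f(X[w])=w_1+\dots+w_k$ for every uniform perturbation $X[w]$;
\item[(c)] for every perturbation $Y$ of $X$, there are uniform perturbations
$Z_1,\dots,Z_Q$ of $X$ with $Z_1+\dots+Z_Q=QY$ and $f(Z_j)\le f(Y)$ for
all~$j$.
\end{enumerate}
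\end{lemma}
\begin{proof}
A configuration with a single value is rigid. Among all rigid configurations,
choose $X$ with the largest number $s\le q$ of distinct values
$v=(v_1,\dots,v_s)$.

We first normalize~$v$. There are finitely many multiplicity vectors on these
values, and $f$ is continuous. After a sufficiently small change of $v$, every
multiplicity vector on which $f$ was greater than on $X$ still has this
property. The polytope $P(\val(X),f(X))$ can thus only shrink, and $X$ remains
rigid. Call $\tau\in\mathbb Z_{\ge0}^s$ a \emph{type} if its coordinates add up
to~$k$. By such a small change, we may assume that $v$ is rational and that
distinct types $\tau$ have distinct sums $\tau\cdot v$. After a translation and
a scaling, we may also assume that $f(X)=0$ and that $v$ is integral. This
gives~(a). By Observation~\ref{obs:f}, there is now exactly one type $\tau$
with $\tau\cdot v=0$.

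For a uniform perturbation, $f(X[w])=\tau'\cdot(v+w)$ for some type~$\tau'$.
Both $|f(X[w])|$ and $|\tau'\cdot w|$ are less than $1/2$, so the integer
$\tau'\cdot v$ is zero. Therefore
\begin{equation}\label{eq:lin}
f(X[w])=\tau\cdot w .
\end{equation}

We prove (c) next. Write $Y$ as a convex combination, with positive
coefficients, of vertices $Z$ of $P(\val(Y),f(Y))$. Let $\bar Z$ be obtained by
rounding each entry of $Z$ to the nearest integer. Its values lie in $\val(X)$,
and $f(\bar Z)$ is an integer with
\[
f(\bar Z)<f(Z)+1/2\le f(Y)+1/2<1 .
\]
So $\bar Z\in P(\val(X),0)$. Rounding acts linearly on multiplicity vectors and
maps $Y$ to~$X$. Since $X$ is a vertex, $\bar Z=X$ for every $Z$ in the
combination. Thus $Z$ is a perturbation of~$X$. It is also rigid, so it has at
most $s$ distinct values by the choice of~$X$. Hence $Z$ is uniform.

The coefficients of the combination can be chosen rational. The multiplicity
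vectors involved have at most $q$ coordinates, each in $\{0,\dots,q\}$, so only
finitely many linear systems for the coefficients arise as $Y$ varies. Fix a
nonnegative rational solution of each, and let $Q$ be a common denominator.
This proves~(c).

Finally, fix $i$ and obtain $Y$ by raising one copy of $v_i$ by
$\omega=1/(4k)$. Then $f(Y)\le\omega$. One of the configurations $Z_j$ given by
(c) contains the value $v_i+\omega$. It is uniform and uses only values of $Y$,
so it arises from $X$ by raising all copies of $v_i$ by $\omega$ and changing
nothing else. By \eqref{eq:lin}, $\tau_i\omega=f(Z_j)\le\omega$. All
coordinates of $\tau$ are therefore $0$ or~$1$. Exactly $k$ of them equal $1$,
and renumbering the values gives~(b).
\end{proof}

\subsection{The dichotomy}

The configuration $X$ and the integer $Q$ depend only on $k$, so they are
constants in the reduction that follows.

\begin{theorem}\label{thm:dich}
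Fix a nonempty open interval $J\subseteq(0,1)$, and consider the instances
whose sizes are rational numbers in~$J$.
\begin{enumerate}
\item[(a)] If $J$ contains no number $1/k$ with $k\ge3$ an integer, then both
SMSBPP and the problem of minimizing the number of bins can be solved in
polynomial time.
\item[(b)] Otherwise, both problems are strongly NP-hard, and SMSBPP has no
FPTAS unless $\mathrm{P}=\mathrm{NP}$.
\end{enumerate}
\end{theorem}
\begin{proof}
In case (a), either $J\subseteq(1/3,1)$ and FFDS is optimal for both
objectives, or $J\subseteq(1/(k+1),1/k)$ for some $k\ge3$. In the latter case,
any $k^2$ items fit in a bin and no more do, so it is optimal to fill the bins
in order with $k^2$ items each.

In case (b), let $1/k\in J$ with $k\ge3$. Take $X$ and $Q$ from
Lemma~\ref{lem:rigid}, and let $n_i$ be the multiplicity of $v_i$ in~$X$. Given
a 3-CNF formula, construct $U_1,U_2,U_3$ by Lemma~\ref{lem:match} for this~$Q$.
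Let $M$ be the largest absolute value of their elements, and put
$\varepsilon=1/(2k(M+1))$. We form a multiset $E$ of $mq$ numbers. For
$i\le3$, it has $n_i$ copies of $v_i+\varepsilon a$ for each element $a$
of~$U_i$. For $i>3$, it has $mn_i$ copies of~$v_i$.

For each $x\in E$, create an item of size $1/k+\eta x$. Here $\eta>0$ is a
rational constant, chosen so that the sizes lie in $J\cap(1/(k+1),1/(k-1))$
whenever $|x|\le\max_i|v_i|+1$. The sizes have polynomially bounded numerators
and a polynomially bounded common denominator. By Lemma~\ref{lem:fit} and
Observation~\ref{obs:f}, the items fit in $m$ bins if and only if $E$ can be
partitioned into configurations $Y_1,\dots,Y_m$ with $f(Y_j)\le0$. We show that
this happens exactly when the formula is satisfiable.

If the formula is satisfiable, take a $1$-cover. For each of its triples
$(a_1,a_2,a_3)$, form $X[w]$ with $w=\varepsilon(a_1,a_2,a_3,0,\dots,0)$. These
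configurations partition $E$, and $f(X[w])=0$ by Lemma~\ref{lem:rigid}(b).

Conversely, suppose that $Y_1,\dots,Y_m$ exist. Round their entries to the
nearest integers. Each $f(\bar Y_j)$ is an integer less than $1/2$, so
$\bar Y_j\in P(\val(X),0)$. The average of the $\bar Y_j$ is the vertex $X$,
and hence they all equal~$X$. Every $Y_j$ is thus a perturbation of~$X$. By
Lemma~\ref{lem:rigid}(c), $QE$ is a sum of $Qm$ uniform perturbations with
$f\le0$. They use only values of $E$, so each is $X[w]$ for some
$w=\varepsilon(a_1,a_2,a_3,0,\dots,0)$ with $a_i\in U_i$. By
Lemma~\ref{lem:rigid}(b), $a_1+a_2+a_3\le0$.

Counting the occurrences of each value $v_i+\varepsilon a$ shows that the
$i$-th coordinates of these $Qm$ triples form $Q$ copies of~$U_i$. The sum of
all their coordinates is then zero, so every triple has sum zero. We have found
a $Q$-cover, and the formula is satisfiable. This proves that minimizing the
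number of bins is strongly NP-hard.

As a bin holds at most $q$ items, $\opt(I)\ge qm(m+1)/2$, with equality if and
only if the items fit in $m$ bins. Hence SMSBPP is strongly NP-hard as well.
Costs are integers and $\opt(I)\le n^2$, so an FPTAS run with error $1/(2n^2)$
would find an optimal solution in polynomial time.
\end{proof}

\section{Conclusion}\label{sec:concl}

We have shown that the guarantee of the algorithm of \citet{ss} can be lowered
to~$2$ and no further. We have also shown that, unless
$\mathrm{P}=\mathrm{NP}$, no polynomial-time exact algorithm can replace FFDS
at a threshold below $1/3$, and that the PTAS cannot become an FPTAS on any
open interval of sizes that contains some $1/k$ with $k\ge3$.

Theorem~\ref{thm:two} concerns one algorithm, and its bad instances disappear
if all bins are sorted by their number of items at the end. This step never
increases the cost, so the resulting algorithm has ratio at most~$2$. We do not
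know its exact ratio. It would also be interesting to find an explicit gadget
for Lemma~\ref{lem:rigid} for every~$k$, since the degree of the polynomial in
our reduction depends on the constant~$Q$.

\begin{thebibliography}{99}

\bibitem[Badger(2026a)]{badger7}
Badger M (2026a) Axis-parallel square packing with an exact formula for optimal
packing of seven squares. arXiv:2610.22622

\bibitem[Badger(2026b)]{badger8}
Badger M (2026b) An exact formula for optimal axis-parallel packing of eight
squares. arXiv:2610.28504

\bibitem[Barto and Kozik(2022)]{bk}
Barto L, Kozik M (2022) Combinatorial gap theorem and reductions between
promise CSPs. In: Proceedings of SODA 2022. arXiv:2107.09423

\bibitem[Epstein et~al.(2018)]{ejl}
Epstein L, Johnson DS, Levin A (2018) Min-sum bin packing. Journal of
Combinatorial Optimization 36:508--531

\bibitem[Ferreira et~al.(1998)]{fmw}
Ferreira CE, Miyazawa FK, Wakabayashi Y (1998) Packing of squares into squares.
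Technical Report IC-98-41, Universidade Estadual de Campinas. Journal version
in Pesquisa Operacional 19 (1999)

\bibitem[Garey and Johnson(1979)]{gj}
Garey MR, Johnson DS (1979) Computers and Intractability: A Guide to the Theory
of NP-Completeness. Freeman

\bibitem[Leung et~al.(1990)]{leung}
Leung JYT, Tam TW, Wong CS, Young GH, Chin FYL (1990) Packing squares into a
square. Journal of Parallel and Distributed Computing 10:271--275

\bibitem[Murata et~al.(1996)]{murata}
Murata H, Fujiyoshi K, Nakatake S, Kajitani Y (1996) VLSI module placement
based on rectangle-packing by the sequence-pair. IEEE Transactions on
Computer-Aided Design of Integrated Circuits and Systems 15:1518--1524

\bibitem[Saraiva and Schouery(2026)]{ss}
Saraiva RV, Schouery RCS (2026) Approximation algorithms for the square min-sum
bin packing problem. Journal of Combinatorial Optimization,
doi:10.1007/s10878-026-01425-4. arXiv:2307.06776

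\bibitem[Sherali and Adams(1990)]{sa}
Sherali HD, Adams WP (1990) A hierarchy of relaxations between the continuous
and convex hull representations for zero-one programming problems. SIAM Journal
on Discrete Mathematics 3:411--430

\bibitem[van Stee(2004)]{vs}
van Stee R (2004) An approximation algorithm for square packing. Operations
Research Letters 32:535--539

\end{thebibliography}
\end{document}
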